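# Corruption Amplification under One-Way Sharing in Cooperative Multi-Objective Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a communication pattern amplifies a global corruption budget $\Gamma$ in cooperative bandits with $N$ agents, $K$ arms and vector rewards. Agents may send arbitrary messages along the edges of a directed network. We define a vertex-expansion parameter $\kappa$ of the network and prove that every protocol has worst-case team regret $\Omega(\kappa K\Gamma)$. We give a protocol that attains this bound up to a universal constant and an additive term independent of $\Gamma$. It does so on every network when $K\ge N$, and for every $K$ on tree-like networks. For long horizons, the amplification $\kappa$ is $1$ under full broadcast, $\Theta(\log N/\log\log N)$ on a directed path, $\Theta(\sqrt N)$ when one agent broadcasts to the rest, and $N$ when nothing is shared. Thus it is not determined by how often samples are replicated. A network built from an affine plane shows that the restriction on $K$ or on the network cannot simply be dropped. When some agent reaches all others, the characterization extends to every verification budget, up to a logarithmic factor.

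## I. Introduction

In stochastic bandits with adversarial corruption, an adversary alters the feedback subject to a budget $\Gamma$ [2], [3]. If it sees the chosen arm, a single learner must pay $\Omega(K\Gamma)$ even when $\Gamma$ is known [4]. Against unlimited corruption, a learner with $\nu\ge K$ verified observations must pay $\Omega(T\sqrt{K/\nu})$ over $T$ rounds [5].

Shi [1] asked how the corruption penalty depends on what a team shares. That paper weights each corrupted sample by its *multiplicity*, the number of estimators that use it. The resulting effective budget is $\Gamma$ for locally used samples and $N\Gamma$ for raw broadcast. This accounting describes particular estimators, and it leaves open how much amplification is unavoidable.

Earlier cooperative bounds do not settle the question. The algorithms in [6], [7] let all agents exchange information, and their adversary acts before seeing the arms. Leader-based policies on undirected graphs are analyzed with clean feedback in [8] and with corrupted messages in [9]. Zuo et al. [10] mislead a specific leader-follower algorithm by attacking its leader. Expansion also governs the detection of corrupt nodes [11], a problem without exploration costs. We know of no matching corruption bounds for networks in which information flows one way.

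We keep the reward, corruption and verification model of [1] and allow any directed sharing pattern. We ask three questions.

1. Which property of the pattern determines the unavoidable amplification?
2. When is the amplification really of order $N$?
3. How much of it does verification remove?

Our contributions are as follows.

- **A lower bound for every network.** Every protocol pays $\kappa K\Gamma/500$, whatever its messages contain. The parameter $\kappa$ is large when there are many groups of agents, each of which hears from few outsiders.
- **A matching protocol.** The corruption term $O(\kappa K\Gamma)$ is attainable, with no logarithmic loss, if $K\ge N$ or the network is a hierarchy (defined below). Some such condition is necessary.
- **The range of amplification.** Amplification of order $N$ requires order $N$ disjoint groups that hear from no outsider. If one agent reaches everyone, the amplification is $O(\sqrt N)$, and the star attains this order. On the star, both imitating the center and running fully robust learners independently cost a factor $N$.
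- **Verification.** If one agent reaches everyone, the verification budget enters through one scalar in the definition of $\kappa$. On the star this produces a regime in which regret decays as $\nu^{-1/4}$.

Overall, corruption is amplified by agents who cannot hear one another.

## II. Problem Formulation

*Notation.* The symbols $\lesssim$ and $\asymp$ hide universal constants. For a vector $w$ and a set $E$, let $w(E)=\sum_{n\in E}w_n$. The all-ones vector is $\mathbf 1$.

### A. Rewards, Corruption and Verification

There are $K\ge2$ arms. Arm $k$ has a reward distribution on $[0,1]^d$ with mean $\mu_k$. In round $t\le T$, agent $n\in[N]$ chooses an arm $k_{n,t}$ and decides whether to verify the pull. A clean reward $R_{n,t}$ is drawn independently from that arm.

A verified pull reveals $R_{n,t}$. An unverified pull reveals the projection of $R_{n,t}+C_{n,t}$ onto $[0,1]^d$. At most $\nu$ pulls are verified, and $\sum_{n,t}\|C_{n,t}\|_\infty\le\Gamma$, where $\Gamma>0$.

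The adversary sees the past, the current arms and the current verification decisions. Our upper bounds also allow it to see the current clean rewards. Our lower bounds do not need this.

### B. Scalarization and Team Regret

The scalarization $\phi$ is $1$-Lipschitz in $\ell_\infty$ and satisfies $\phi(x\mathbf 1)=\phi(0)+x$. The linear, Chebyshev and log-sum-exp scalarizations of [1] have both properties. Only the lower bounds use the second.

Let $\theta_k=\phi(\mu_k)$, let $k^*$ be a maximizer, and put $\theta^*=\theta_{k^*}$ and $\Delta_k=\theta^*-\theta_k\le1$. The team regret is $\mathrm{Reg}=\sum_{n,t}\Delta_{k_{n,t}}$.

### C. Sharing Networks

Let $G$ be a directed graph on $[N]$. After each round, each agent may send any message to its out-neighbors. An agent observes only its own feedback and the messages it receives. Protocols may use shared randomness and know $G,K,T,\Gamma,\nu$ and $\phi$. We write $\mathcal R$ for the minimax expected team regret.

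Let $A_j$ be the set of agents with a directed path to $j$, including $j$. A *source* is a strongly connected component that no edge enters. We call $G$ a *hierarchy* if, for each $j$, the sets $\{A_n:n\in A_j\}$ are nested. Equivalently, reachability arranges the strongly connected components in a forest.

Let $D$ be the largest finite distance in $G$, and put
$$
\Lambda=\log(2dNT),\qquad W=N\big(\sqrt{KT\Lambda}+D\big).
$$

## III. Main Results

### A. The Amplification Number

For a group $E\subseteq[N]$, let $\partial E=\big(\bigcup_{j\in E}A_j\big)\setminus E$ be the set of outsiders who can inform it.

**Definition 1 (Amplification number).** For $\sigma\ge0$, define $\kappa_\sigma$ by
$$
\frac1{\kappa_\sigma}=\max_{w}\ \min_{\emptyset\ne E\subseteq[N]}\left\{w(E)+\frac{|\partial E|+\sigma}{|E|}\right\},\tag{1}
$$
where $w$ ranges over probability vectors on $[N]$.

The team distributes its exploration according to $w$. To deceive $E$, the adversary must corrupt the exploration inside $E$ and also the observations of $\partial E$. The horizon and the verification budget act like $\sigma$ additional informants, where
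$$
\sigma=\frac{K\Gamma}{\varepsilon T},\qquad \varepsilon=\min\{1,\sqrt{K/\nu}\},\tag{2}
$$
and $\varepsilon=1$ if $\nu=0$. The theorems below use this value of $\sigma$.

**Lemma 1 (Values of $\kappa$).**

(a) Every network has $N/(N+\sigma)\le\kappa_\sigma\le N/\sigma$. The left inequality is an equality if $G$ is strongly connected.

(b) If $G$ has $q$ sources, then $q\le\kappa_0\le\min\{N,\max\{2q,\sqrt N\}\}$.

(c) If $B\ge1$ agents broadcast to everyone and the rest only listen, then $\kappa_\sigma\asymp\sqrt{N/(B+\sigma)}$ for $\sigma\le N$.

(d) A directed path with $N\ge16$ has $\kappa_0\asymp\log N/\log\log N$.

Appendix A proves the lemma.

### B. A Lower Bound for Every Network

**Theorem 1.** For every network and all $K,T,\Gamma,\nu$,
$$
\mathcal R\ge\kappa_\sigma K\Gamma/500 .
$$

*Proof sketch.* Let $w$ be the protocol's distribution of exploration on a clean instance, and take a minimizing group $E$ in (1). Now improve one arm and hide the change from $E\cup\partial E$. Hiding it from $E$ is cheap because $E$ explores little. Hiding it from $\partial E$ is affordable for about $K\Gamma/(\varepsilon(|\partial E|+\sigma))$ rounds, during which the members of $E$ lose order $\varepsilon$ per round. Appendix B gives the proof.

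### C. A Protocol and a Meta Regret Theorem

Each agent $j$ has a corruption *quota* $c_j\ge0$ and an integer *quorum* $i_j\ge1$. It learns independently, protected only up to its quota, until reports from others prove that the quota was exceeded. It then becomes a follower. The independent stage uses elimination with widened intervals [2], [4], and fills spare rounds with the current leader as in [3].

Epoch $r=0,1,\dots$ has three blocks of $\ell_r=Km_r$ rounds, where
$$
m_r=2^r\lceil(D+1)/K\rceil,\qquad e_r=\sqrt{\Lambda/m_r}.
$$
Initially all agents are independent and all arms are active. An independent agent $j$ proceeds as follows.

1. **Explore.** Split the block into $K$ slots of $m_r$ rounds. In slot $k$, pull arm $k$ if it is active, and the previous leader otherwise. For active $k$, let $\hat\theta_{j,r}(k)$ be $\phi$ of the slot's average feedback. The new leader $M_{j,r}$ maximizes this estimate, and $\hat\theta_{j,r}^{\max}$ denotes the maximum. Deactivate every $k$ with
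$$\hat\theta_{j,r}(k)<\hat\theta^{\max}_{j,r}-2(e_r+c_j/m_r).$$
2. **Replay.** Pull $M_{j,r}$ for the whole block. Let $v_{j,r}$ be $\phi$ of the average feedback.
3. **Relay.** Keep pulling $M_{j,r}$ and send out the report $(j,M_{j,r},v_{j,r})$.

All agents forward reports. At the end of the epoch, every agent $j$ therefore has the reports of all independent agents in $A_j$. Let $Q_{j,r}$ contain the $i_j$ senders with the largest values, and let $\bar v_{j,r}$ be the mean of those values. If there are too few reports, put $\bar v_{j,r}=-\infty$. An independent agent becomes a follower permanently if
$$
\bar v_{j,r}-\frac{\Gamma}{i_j\ell_r}>\hat\theta^{\max}_{j,r}+2e_r+\frac{c_j}{m_r}.\tag{3}
$$
Throughout epoch $r+1$, a follower plays $M_{n,r}$ for a uniformly random $n\in Q_{j,r}$. If there were too few reports, it plays any arm.

The replay block is what limits the effect of replication. A reported value rests on $K$ times as many samples as an exploration estimate, so inflating it costs $K$ times as much.

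**Theorem 2 (Meta bound).** Suppose all gaps are at most $\bar\Delta$. For $\gamma\in\mathbb R_+^N$, let $F=\{j:\gamma_j>c_j\}$. For $j\in F$, let $u_j$ be the mean of the $i_j$ smallest values $\gamma_n$ with $n\in A_j\setminus F$, and let $u_j=\infty$ if there are too few. Then the protocol satisfies
$$
\mathbb E\,\mathrm{Reg}\lesssim W+K\Gamma+K\sum_jc_j+\sup_{\|\gamma\|_1\le\Gamma}\ \sum_{j\in F}\min\Big\{\bar\Delta T,\ Ku_j+\frac{\Gamma}{i_j}\Big\}.\tag{4}
$$

Thus an agent whose quota is exceeded pays the factor $K$ only on its own corruption and that of its *least* corrupted reliable informants. Appendix C gives the proof.

### D. Matching Upper Bounds

**Theorem 3.** Let $\nu=0$. On every network,
$$
\mathcal R\lesssim\kappa_\sigma K\Gamma+\sqrt{NK}\,\Gamma+W.
$$
If $K\ge N$ or $G$ is a hierarchy, then
$$
\kappa_\sigma K\Gamma\ \lesssim\ \mathcal R\ \lesssim\ \kappa_\sigma K\Gamma+W.\tag{5}
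$$

*Proof sketch.* Choose quotas proportional to an optimal $w$. The set $F$ then has small weight, so every subset of $F$ has many informants. Integrating over the level sets of $u$, as in proofs of Cheeger's inequality, bounds (4). On a hierarchy, we split the forest into $O(\kappa_\sigma)$ clusters and use large quorums. Appendix D gives the proof.

**Corollary 1.** Fix $G,K,d$, let $\nu=0$, and let $\Gamma=T^\alpha$ with $1/2<\alpha<1$. For all large $T$:

- $\mathcal R\asymp\kappa_0K\Gamma$ if $G$ is a hierarchy or $K\ge N/\kappa_0^2$;
- $qK\Gamma\lesssim\mathcal R\lesssim(q+\sqrt N)K\Gamma$ on every network with $q$ sources.

*Proof.* Here $W=o(\Gamma)$ and $|1/\kappa_\sigma-1/\kappa_0|\le\sigma\to0$. Apply Theorems 1 and 3 and Lemma 1(b). ∎

The bound (5) fails without a condition on $K$ or $G$.

**Theorem 4.** For infinitely many $N$, there are a network and a number $s$ such that, with $K=2$, $\nu=0$ and $\Gamma=sT/2$,
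$$
\mathcal R\gtrsim N^{1/14}\kappa_\sigma K\Gamma\qquad\text{for all }T.
$$

Appendix E constructs the network.

### E. Verification

**Theorem 5.** Suppose some agent has a directed path to every agent. Suppose also that $K\ge N$ or $G$ is a hierarchy. Then, for every $\nu$,
$$
\kappa_\sigma K\Gamma\lesssim\mathcal R\lesssim\sqrt\Lambda\,\kappa_\sigma K\Gamma+W.
$$

*Proof sketch.* That agent uses all the verifications to discard arms with gaps much larger than $\varepsilon$. The team then runs the protocol on the remaining arms. Appendix F gives the proof.

## IV. Examples

Each network below is a hierarchy, so Corollary 1 applies for all $K$. The middle column is the largest multiplicity, in the sense of [1], when every agent stores every sample that can reach it.

| Network | Largest multiplicity | Order of $\mathcal R/(K\Gamma)$ |
|---|---|---|
| Full broadcast | $N$ | $1$ |
| Directed path | $N$ | $\log N/\log\log N$ |
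| $B$ broadcasters, the rest listen | $N$ | $\sqrt{N/B}$ |
| No sharing | $1$ | $N$ |

Under raw broadcast, each agent can compute every report itself, so the first row applies to raw-sample sharing. The $\Omega(N\Gamma)$ bound stated in [1, Theorem 2] for append-all estimators is therefore not a limit of raw sharing itself. The attack in its proof uses a gap of $\Gamma/(8T)$ on up to $NT$ pulls, so it can spend $N\Gamma/8$, which exceeds the budget for large $N$. Our factor $K$ is absent from [1, Theorem 1] because the confidence radii there are given the corruption total of each arm.

For the star ($B=1$) with $\nu\ge K$, the rate in Theorem 5 is
$$
\kappa_\sigma K\Gamma\asymp\min\Big\{\sqrt N\,K\Gamma,\ \ \sqrt{NK\Gamma T}\,(K/\nu)^{1/4},\ \ NT\sqrt{K/\nu}\Big\}.
$$
The middle term is the smallest when $1<\sigma<N$. It has no counterpart under full broadcast.

## V. Conclusion

The parameter (1) lower-bounds corruption amplification on every directed network. It is the optimal coefficient, up to constants, when $K\ge N$ or the network is a hierarchy. Three limitations remain. The budget $\Gamma$ is assumed known. The noise term $W$ is not optimized for the network. With few arms on a general network, we only place the coefficient between $\kappa_\sigma$ and $\kappa_\sigma+\sqrt{N/K}$, and Theorem 4 shows that it can exceed the former polynomially.

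## References

[1] M. Shi, "Communication-corruption coupling and verification in cooperative multi-objective bandits," arXiv:2601.11924, 2026.

[2] T. Lykouris, V. Mirrokni, and R. Paes Leme, "Stochastic bandits robust to adversarial corruptions," STOC, 2018.

[3] A. Gupta, T. Koren, and K. Talwar, "Better algorithms for stochastic bandits with adversarial corruptions," COLT, 2019.

[4] I. Bogunovic, A. Losalka, A. Krause, and J. Scarlett, "Stochastic linear bandits robust to adversarial attacks," AISTATS, 2021.

[5] A. Rangi, L. Tran-Thanh, H. Xu, and M. Franceschetti, "Saving stochastic bandits from poisoning attacks via limited data verification," AAAI, 2022.

[6] J. Liu, S. Li, and D. Li, "Cooperative stochastic multi-agent multi-armed bandits robust to adversarial corruptions," arXiv:2106.04207, 2021.

[7] F. Ghaffari, X. Wang, J. Zuo, and M. Hajiesmaili, "Multi-agent stochastic bandits robust to adversarial corruptions," arXiv:2411.08167, 2024.

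[8] R. K. Kolla, K. Jagannathan, and A. Gopalan, "Collaborative learning of stochastic bandits over a social network," arXiv:1602.08886, 2016.

[9] U. Madhushani, A. Dubey, N. E. Leonard, and A. Pentland, "One more step towards reality: Cooperative bandits with imperfect communication," NeurIPS, 2021.

[10] J. Zuo et al., "Adversarial attacks on cooperative multi-agent bandits," arXiv:2311.01698, 2023.

[11] N. Alon, E. Mossel, and R. Pemantle, "Distributed corruption detection in networks," arXiv:1505.05637, 2015.

## Appendix A: Proof of Lemma 1

Call the expression in braces in (1) the *value* of $E$, and write $h=|E|$.

**Part (a).** The group $[N]$ has value $1+\sigma/N$, and every group has value at least $\sigma/N$. If $G$ is strongly connected and $w$ is uniform, the value is $h/N+(N+\sigma)/h-1$. Over $h\le N$, this is smallest at $h=N$.

**Part (b).** A source has no informants, and the lightest source has weight at most $1/q$. Hence $\kappa_0\ge q$. Uniform $w$ gives $\kappa_0\le N$.

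For the last bound, choose one representative of each source. Spread half of $w$ uniformly over the representatives and half over all agents. A group containing a representative has value at least $1/(2q)$. Any other group has an informant, so its value is at least $h/(2N)+1/h\ge1/\sqrt N$.

**Part (c).** Every group has at most $B$ informants. For any $w$, the $\min\{N,\lceil\sqrt{N(B+\sigma)}\rceil\}$ lightest agents therefore have value $O(\sqrt{(B+\sigma)/N})$.

Conversely, spread half of $w$ uniformly over the broadcasters and half over all agents. A group containing at least half the broadcasters has value at least $1/4$. Any other group has value at least
$$\frac h{2N}+\frac{B+\sigma}{2h}\ge\sqrt{\frac{B+\sigma}N}.$$
Since $B+\sigma\le2N$, the claim follows.

**Part (d).** Number the agents along the path. Let $p$ be the largest integer with $p^p\le N$, so that $p\asymp\log N/\log\log N$. The $p$ intervals $(p^{i-1},p^i]$, $1\le i\le p$, are disjoint, and each has $|\partial E|/|E|=1/(p-1)$. The lightest has value at most $3/p$.

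Conversely, take $w_n=\frac12\mathbb 1\{n=1\}+1/(2nH_N)$, where $H_N$ is the harmonic number. Let $b=|\partial E|$, so the largest element of $E$ is $b+h$. If $b=0$, then $w(E)\ge1/2$. If $b/h\ge1/\sqrt{\log N}$, the value is $\gtrsim\log\log N/\log N$. In the remaining case,
$$
2H_Nw(E)\ge\sum_{n=b+1}^{b+h}\frac1n\ge\log\Big(1+\frac h{2b}\Big)\gtrsim\log\log N.\qquad∎
$$

## Appendix B: Proof of Theorem 1

Hiding an under-explored arm is the idea behind the single-agent bounds in [4], [5]. Random thinning of Bernoulli rewards also appears in [1]. The new step is the choice of the group and of the attack's duration.

Write $\kappa=\kappa_\sigma$ and $\Delta=\varepsilon/50$. Suppose a protocol has worst-case expected regret $R\le\kappa K\Gamma/500$.

**Step 1: Choosing the group.** All rewards have the form $Z\mathbf 1$ with $Z$ Bernoulli. In instance $I_0$, arm 1 has mean $\frac12+\Delta$ and all other arms have mean $\frac12$. For $k\ge2$, instance $I_k$ raises the mean of arm $k$ to $\frac12+2\Delta$.

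Let $\mathbb P_0$ refer to $I_0$ without corruption, and let $x_n$ be agent $n$'s expected regret under $\mathbb P_0$. Since $\sum_nx_n\le R$, some probability vector $w$ has $x_n\le Rw_n$ for all $n$. By (1), there is a group $E$, with $b=|\partial E|$, such that
$$
x(E)\le R/\kappa,\qquad |E|\ge\kappa(b+\sigma).
$$
Put $S=E\cup\partial E$ and $\tau=\lceil K\Gamma/(\varepsilon(b+\sigma))\rceil$. By (2), $\tau\le T$. Moreover,
$$
\Delta b(\tau-1)\le K\Gamma/50,\qquad \Delta\tau|E|\ge\kappa K\Gamma/50.\tag{6}
$$
No edge enters $S$. Its actions through round $\tau$ are therefore determined by the protocol's random seed and the feedback of $S$ before round $\tau$.

Let $H_k$ count the pulls of arm $k$ by $S$ before round $\tau$, and let $V_k$ count the verified ones among them. Let $Y_k$ count the pulls of $k$ by $E$ through round $\tau$. Then
$$
\Delta\sum_{k\ge2}\mathbb E_0H_k\le\frac R\kappa+\frac{K\Gamma}{50},\qquad
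\Delta\sum_{k\ge2}\mathbb E_0Y_k\le R,\qquad
\sum_{k\ge2}\mathbb E_0V_k\le\nu.\tag{7}
$$

**Step 2: The attack.** In $I_k$, consider the unverified pulls of $k$ by $S$ before round $\tau$. Mark each independently with probability $\eta=4\Delta/(1+4\Delta)$, and apply $C=-\mathbf 1$ to the marked pulls. The feedback on each of these unverified pulls is then Bernoulli$(\frac12)$. Let $J_k$ be the number of marks, and ignore the budget for now. Let $\mathbb Q_k$ be the law of the seed, the marks, and the feedback of $S$ before round $\tau$.

Add marks under $\mathbb P_0$ as well, by marking each such pull with probability $2\eta$ when its feedback is zero. On an unverified pull, the pair (feedback, mark) now has the same conditional law under both measures. In particular, $\mathbb E_0J_k\le4\Delta\,\mathbb E_0H_k$.

Only verified pulls of $k$ distinguish the two laws. By the chain rule, the divergence of $\mathbb P_0$ from $\mathbb Q_k$ on these variables is
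$$
-\tfrac12\log(1-16\Delta^2)\,\mathbb E_0V_k\le9\Delta^2\,\mathbb E_0V_k .
$$

**Step 3: Regret.** Let $\mathcal A_k=\{J_k\le\Gamma,\ Y_k\le\tau|E|/2\}$. Markov's and Pinsker's inequalities give
$$
\mathbb Q_k(\mathcal A_k^c)\le\frac{4\Delta\mathbb E_0H_k}{\Gamma}+\frac{2\mathbb E_0Y_k}{\tau|E|}+\sqrt{4.5\,\Delta^2\mathbb E_0V_k}.
$$
Average over the $K-1\ge K/2$ choices of $k$. By (6), (7) and Jensen's inequality, the three terms average to at most $0.176$, $0.2$ and $0.06$. So $\mathbb Q_k(\mathcal A_k)>1/2$ for some $k$.

Now stop the attack just before it would exceed $\Gamma$. This adversary is admissible, and it agrees with the unstopped attack on $\mathcal A_k$. In $I_k$, every arm other than $k$ has gap at least $\Delta$. Hence
$$
R\ge\Delta\tau|E|/4\ge\kappa K\Gamma/200,
$$
a contradiction. ∎

## Appendix C: Proof of Theorem 2

Let $\gamma_{j,r}$ be the corruption spent on agent $j$ in epoch $r$. Put $\gamma_j=\sum_r\gamma_{j,r}$ and $\Gamma_r=\sum_j\gamma_{j,r}$, and define $F$ and $u_j$ from this realized $\gamma$.

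When a follower samples from $Q_{j,r}$, we charge it the average gap of the reported arms. This does not change the expected regret. We bound the charges pathwise.

**Step 1: Concentration.** There are at most $NT$ completed slots and replay blocks. The arm of each is fixed before it starts. By Hoeffding's inequality, all their clean averages are within $e_r$ of the true mean in $\ell_\infty$, except with probability $2dNTe^{-2\Lambda}\le1/(NT)$. The exceptional event adds at most $1$ to the expected regret, and we work outside it.

Projection is nonexpansive and $\phi$ is $1$-Lipschitz, so
$$
|\hat\theta_{j,r}(k)-\theta_k|\le e_r+\frac{\gamma_{j,r}}{m_r},\qquad
|v_{j,r}-\theta_{M_{j,r}}|\le e_r+\frac{\gamma_{j,r}}{\ell_r}.\tag{8}
$$
Consequently, whenever $Q_{j,r}$ is defined,
$$
\frac1{i_j}\sum_{n\in Q_{j,r}}\theta_{M_{n,r}}\ge\bar v_{j,r}-e_r-\frac{\Gamma_r}{i_j\ell_r}.\tag{9}
$$
We will also use $\sum_{r:\ell_r\le T}\ell_re_r\lesssim\sqrt{KT\Lambda}$.

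**Step 2: Agents within their quota.** Let $n\notin F$. By (8), the elimination rule never removes $k^*$. Therefore $\hat\theta^{\max}_{n,r}\ge\theta^*-e_r-c_n/m_r$. By (9), the left side of (3) is at most $\theta^*+e_r$, so $n$ never becomes a follower. Its leader has gap at most $2e_r+2\gamma_{n,r}/m_r$, and hence
$$v_{n,r}\ge\theta^*-3e_r-3\gamma_{n,r}/m_r.$$

Now let $j\in F$. If $u_j=\infty$, use the trivial regret bound $\bar\Delta T$. Otherwise, let $u_{j,r}$ be the mean of $\gamma_{n,r}$ over the $i_j$ agents defining $u_j$, so that $\sum_ru_{j,r}=u_j$. These agents report in every completed epoch. Thus
$$
\bar v_{j,r}\ge\theta^*-3e_r-3u_{j,r}/m_r.\tag{10}
$$

**Step 3: Follower epochs.** Only agents in $F$ become followers. Epoch $r+1$ has at most $6\ell_r$ rounds. By (9) and (10), a follower's charge in that epoch is at most
$$
24\ell_re_r+18Ku_{j,r}+6\Gamma_r/i_j.
$$
The sum over epochs is $O(\sqrt{KT\Lambda}+Ku_j+\Gamma/i_j)$.

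**Step 4: Independent epochs.** Epoch $0$ costs each agent at most $\min\{T,3(K+D)\}\lesssim W/N$. Suppose agent $j$ begins exactly the epochs $0,\dots,s+1$ as an independent agent, where $s\ge0$. Let $g$ be the smallest gap among its active arms at the start of epoch $s+1$. An arm attaining $g$ was active in all these epochs.

By (8), the leader $M_{j,r}$ has gap at most $g+2e_r+2\gamma_{j,r}/m_r$. It is played as leader at most $2\ell_r+\ell_{r+1}=4\ell_r$ times. Leader pulls therefore cost $O(\ell_sg+\sqrt{KT\Lambda}+K\gamma_j)$.

Next, consider an arm $k$ that survives epoch $0$. Let $r\le s$ be the largest index such that it survives epoch $r$. The elimination rule and (8) give
$$
\Delta_k\le g+4e_r+2(c_j+\gamma_j)/m_r.
$$
The arm is pulled at most $4m_r$ times in its own slots. Summed over arms, these pulls cost $O(\ell_sg+\sqrt{KT\Lambda}+Kc_j+K\gamma_j)$.

It remains to bound $\ell_sg$. If $j\notin F$, then $g=0$. If $j\in F$, then $M_{j,s}$ survived epoch $s$ and test (3) failed in that epoch. Combining this with (8) and (10) gives
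$$
\ell_sg\le\ell_s\Delta_{M_{j,s}}\le6\ell_se_s+K(3u_j+c_j+\gamma_j)+\Gamma/i_j .
$$

**Step 5: Summation.** Agent $j$'s total charge is
$$
O\Big(W/N+Kc_j+K\gamma_j+\mathbb 1\{j\in F\}\,(Ku_j+\Gamma/i_j)\Big).
$$
It is also at most $\bar\Delta T$. Taking the smaller bound and summing over $j$ proves (4). ∎

## Appendix D: Proof of Theorem 3

The lower bound is Theorem 1. For use in Appendix F, we prove the upper bounds for instances whose gaps are at most a known $\bar\Delta$, with $\sigma=K\Gamma/(\bar\Delta T)$. Theorem 3 is the case $\bar\Delta=1$.

Write $\kappa=\kappa_\sigma$. If $\sigma>N$, Lemma 1(a) gives $\mathrm{Reg}\le NT\bar\Delta\le2\kappa K\Gamma$, and we are done. So assume $\sigma\le N$. Then $p:=2\kappa\ge1$.

Let $w$ attain the maximum in (1). For every $\gamma$ in (4),
$$
\sum_{j\in F}c_j\le\Gamma.\tag{11}
$$

**Step 1: Arbitrary networks.** Take $i_j=1$ and $c_j=\Gamma\big(pw_j+1/\sqrt{NK}\big)$. Then $K\sum_jc_j=pK\Gamma+\sqrt{NK}\,\Gamma$. By (11), $w(F)\le1/p$ and $|F|\le\sqrt{NK}$.

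For $x\ge0$, let $E_x=\{j\in F:u_j>x\}$. Since $w(E_x)\le1/p$ and $1/\kappa=2/p$, Definition 1 gives
$$
|E_x|\le p\,(|\partial E_x|+\sigma).
$$
Suppose $j\in E_x$ and $n\in A_j$. If $n\in F$, then $A_n\subseteq A_j$ implies $u_n\ge u_j$, so $n\in E_x$. If $n\notin F$, then $\gamma_n\ge u_j>x$. Hence $\partial E_x\subseteq\{n:\gamma_n>x\}$. Since $\bar\Delta T/K=\Gamma/\sigma$, it follows that
$$
\sum_{j\in F}\min\{\bar\Delta T,Ku_j\}=K\int_0^{\Gamma/\sigma}|E_x|\,dx\le pK\big(\|\gamma\|_1+\Gamma\big)\le2pK\Gamma.
$$
The terms $\Gamma/i_j$ add at most $\sqrt{NK}\,\Gamma$. So (4) gives the first bound. If $K\ge N$, then $\sqrt{NK}\,\Gamma\le pK\Gamma$, and (5) follows.

**Step 2: Clustering a hierarchy.** Call a nonempty group *insular* if $|E|\ge p(|\partial E|+\sigma)$. By (1), an insular group has $w(E)\ge1/p$. Any family of disjoint insular groups therefore has at most $p$ members.

Consider the forest of strongly connected components. For a component $X$, let $A_X$ be the common set $A_j$ of its members, and put $a_X=|A_X|$. Working up from the leaves, define
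$$
U_X=X\cup\bigcup\{U_Y:\ Y\text{ is a child of }X\text{ and is not a head}\},
$$
and declare $X$ a *head* if $U_X$ is insular. Note that $\partial U_X=A_X\setminus X$. The sets $U_X$ of the heads are disjoint, so there are at most $p$ heads.

Add an empty dummy head $o$, with $A_o=\emptyset$, whose children are the roots of the forest. Define $U_o$ by the same formula. The sets $U_X$ over all heads now partition $[N]$. Write $X(j)$ for the head with $j\in U_{X(j)}$.

Fix a head $X$ and put $\lambda_X=p(a_X+\sigma)$. Each child $Y$ that is not a head has $\partial U_Y=A_X$ and $|U_Y|<\lambda_X$. Merge these sets greedily into $t_X$ groups with sizes in $[\lambda_X,2\lambda_X)$, leaving a remainder smaller than $\lambda_X$.

Each merged group has informant set $A_X$, so it is insular. The merged groups of all heads are disjoint, so $\sum_Xt_X\le p$. Also $|X|\le\lambda_X$, which gives $|U_X|\le(2t_X+2)\lambda_X$. Therefore
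$$
\sum_j\frac1{a_{X(j)}+\sigma}\le p\sum_{\text{heads }X}(2t_X+2)\le p(4p+2)\le6p^2.\tag{12}
$$

**Step 3: Quotas for a hierarchy.** Take
$$
c_j=\frac{\Gamma}{p(a_{X(j)}+\sigma)}+\sum_{\text{heads }X:\ j\in A_X}\frac{2\Gamma}{a_X},\qquad
i_j=\max\{1,\lceil a_{X(j)}/2\rceil\}.
$$
By (12), $\sum_jc_j\le8p\Gamma$.

Let $j\in F$ and $X=X(j)\ne o$. By (11), at most half of $A_X$ lies in $F$. Since $A_X\subseteq A_j$, the set $A_j\setminus F$ has at least $i_j$ members, so $u_j\le\Gamma/i_j$. The term of $j$ in (4) is thus at most
$$
\min\Big\{\frac{K\Gamma}\sigma,\frac{4K\Gamma}{a_X}\Big\}\le\frac{5K\Gamma}{a_X+\sigma}\le5pKc_j.
$$
If $X(j)=o$, the term is at most $K\Gamma/\sigma\le pKc_j$. By (11), the sum over $F$ is at most $5pK\Gamma$. Substituting into (4) proves (5). ∎

## Appendix E: Proof of Theorem 4

Let $s\ge2$ be a power of two and let $p=s^2$. The network has three kinds of agents:

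- the $p^2$ *points* of $\mathbb F_p^2$;
- $ps$ *advisers*;
- one *listener* $(l,a)$ for each of the $p^2$ nonvertical lines $l$ and each adviser $a$.

Listener $(l,a)$ hears adviser $a$ and the points of $l$. There are no other edges. Thus $N\asymp p^{7/2}$, and (2) gives $\sigma=s$. We show that $\kappa_s\le13p^{3/4}$ and $\mathcal R\ge p\Gamma/12$. Since $p^{1/4}\asymp N^{1/14}$, the theorem follows.

**Step 1: Bounding $\kappa_s$.** Put $z=13p^{3/4}$. Let $w$ spread mass $1/3$ uniformly over each kind of agent. Suppose a group $E$ of size $h$ has $w(E)\le1/z$ and $|\partial E|+s\le h/z$. It suffices to derive a contradiction.

We have $h\ge zs=13p^{5/4}$. The group contains at most $3p^2/z$ points and $3ps/z$ advisers, so at least half its members are listeners. Suppose these listeners use $x$ lines and $y$ advisers. Then $h\le2xy$, and the weight constraint gives $h\le6p^3s/z$.

The points on these lines lie in $E\cup\partial E$, so there are at most $3p^2/z+h/z<p^2/2$ of them. Two lines share at most one point, so $x$ lines cover at least $\min\{x,p\}\,p/2$ points. Hence $x<p$ and
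$$
xp/2\le3p^2/z+h/z .
$$
Since $h/z\le2xps/z\le xp/4$, we get $x\le12p/z$.

Similarly, $y\le3ps/z+h/z$, and $h/z\le24py/z^2\le y/2$. So $y\le6ps/z$. But then $h\le2xy\le144p^2s/z^2<zs$, a contradiction.

**Step 2: Bounding the regret.** Rewards are deterministic. Arm 1 pays $\frac12\mathbf 1$. Arm 2 pays $0$ in the *bad* instance and $\mathbf 1$ in the *good* instance. Suppose a protocol has worst-case expected regret $R\le p\Gamma/12$. In the bad instance, under any admissible adversary, it pulls arm 2 at most $2R$ times in expectation.

Let $f_v$ be the expected number of pulls of arm 2 by point $v$ when that arm always shows $0$ to it. Then $\sum_vf_v\le2R$. Let $f_{l,a}$ be the same quantity for listener $(l,a)$ when arm 2 shows $0$ to the listener and to the points of $l$, but shows $\mathbf 1$ to adviser $a$. No other agent's feedback affects this quantity.

Split the advisers into $2p$ blocks of size $s/2$. In the bad instance, showing $\mathbf 1$ on arm 2 to one block costs at most $sT/2=\Gamma$. Summing over the blocks gives $\sum_{l,a}f_{l,a}\le4pR$.

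A uniformly random nonvertical line contains each point with probability $1/p$. Some line $l$ therefore satisfies
$$
\sum_{v\in l}f_v+\sum_af_{l,a}\le\frac{2R}p+\frac{4pR}{p^2}\le\frac\Gamma2 .
$$
In the good instance, let the adversary show $0$ on arm 2 to the points of $l$ and to all listeners $(l,a)$, for as long as its budget lasts. Without the budget limit, these agents would pull arm 2 at most $\Gamma/2$ times in expectation. So with probability at least $1/2$ they pull it at most $\Gamma$ times, and the attack is never stopped.

On that event, the $ps$ listeners incur regret at least $(psT-\Gamma)/2\ge p\Gamma/2$. Thus $R\ge p\Gamma/4$, a contradiction. ∎

## Appendix F: Proof of Theorem 5

The lower bound is Theorem 1. For the upper bound, call the agent that reaches everyone the root, and put $\bar\Delta=\min\{1,8\sqrt{K\Lambda/\nu}\}$. If $\nu<2K$, then $\bar\Delta=1$ and we skip Step 1.

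**Step 1: Verified elimination.** The root runs exploration blocks only, with quota zero, $m_r=2^r$, and every pull verified. It runs block $r$ whenever $K2^{r+1}\le\nu$, so it uses at most $\nu$ verifications. Every other agent repeats the root's pull from $D$ rounds earlier, playing arbitrarily until that is possible.

As in Appendix C, the following hold except with probability $1/(NT)$: arm $k^*$ is never removed, and every arm surviving block $r$ has gap at most $4e_r$. This stage therefore costs $O(W)$ in expectation, even if it lasts the whole horizon.

If the stage finishes, its last block has $K2^{r+2}>\nu$. Every surviving gap is then at most $\bar\Delta$. Sending the surviving set to all agents costs at most $ND$ more.

**Step 2: The remaining rounds.** Replace each discarded arm by a copy of a surviving arm. This gives a $K$-armed instance with the same optimum and all gaps at most $\bar\Delta$. By Appendix D, the remaining regret is $O(\kappa_{\sigma'}K\Gamma+W)$, where
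$$
\sigma'=\frac{K\Gamma}{\bar\Delta T}\ge\frac{\sigma}{8\sqrt\Lambda}.
$$
By (1), $\kappa_\sigma$ is nonincreasing in $\sigma$, and $\kappa_{\sigma/a}\le a\kappa_\sigma$ for every $a\ge1$. Hence $\kappa_{\sigma'}\le8\sqrt\Lambda\,\kappa_\sigma$. ∎
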